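# How Many Moments Does Non-Oblivious Frank-Wolfe Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sampling distribution depends on the decision variable, the one-sample stochastic Frank-Wolfe method of Zhang, Shen, Mokhtari, Hassani and Karbasi reaches Frank-Wolfe gap $\epsilon$ on a non-convex objective with $O(\epsilon^{-3})$ samples. Its analysis assumes four moments of the score and two moments of the Hessian of the log-likelihood. We determine the dimension-free sample complexity when these orders are any $q>0$ and $r>1$. We assume bounded smooth losses, bounds that hold on a fixed neighborhood of the feasible set, and local access to each sample during one round. The complexity is

$$\Theta\big(\epsilon^{-\max\{3,\,2+\gamma\}}\big),\qquad \gamma=\frac{2\max\{q,2r\}}{\min\{q,2r\}\,(\max\{q,2r\}-1)},$$

except for a gap of $\log^2(1/\epsilon)$ when $\gamma=1$. For $r=2$, the fourth moment can therefore be lowered to any order above $8/3$, and to none below. For $q=r=2$ the complexity is $\Theta(\epsilon^{-10/3})$, although second moments suffice for $O(\epsilon^{-3})$ in oblivious problems. The lower bounds hold for randomized algorithms on a Euclidean ball of fixed radius. A Frank-Wolfe method with one sample per iteration gives the upper bound.

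## 1 Introduction

Frank-Wolfe (FW) methods replace projections by linear minimization, and in return they need accurate gradient estimates. Zhang et al. [17] showed that one sample per iteration is enough to maintain such estimates. Their method, 1-SFW, has the same rates whether or not the distribution of the samples depends on the decision variable.

This parity rests on an assumption inherited from Hassani et al. [9]: the score has a bounded *fourth* moment. The assumption is natural for their estimator, which is quadratic in the score and must have finite variance. It is much stronger than a bound on the Fisher information. This leads to our question:

> *Can the $O(\epsilon^{-3})$ rate of non-oblivious stochastic Frank-Wolfe be improved, and how far can its moment assumptions be weakened before every algorithm loses that rate?*

Formally, for a compact convex set $\mathcal K\subset\mathbb R^n$, the non-oblivious problem is

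$$\min_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_{z\sim p(\cdot;x)}[\tilde F(x;z)].$$

The problem is *oblivious* if $p$ does not depend on $x$. The goal is a point with small Frank-Wolfe gap $\mathcal G(x)=\max_{v\in\mathcal K}\langle\nabla F(x),x-v\rangle$.

Write $s=\nabla_x\log p(z;x)$ for the score and $H=\nabla_x^2\log p(z;x)$. Suppose that $\|s\|$ has a bounded moment of order $q$ and that the spectral norm $\|H\|$ has one of order $r$. Throughout,

$$\alpha=\min\{q,2r\},\qquad \beta=\max\{q,2r\},\qquad \gamma=\frac{2\beta}{\alpha(\beta-1)}.$$

Under the assumptions and oracle model of Section 4, we show that the optimal exponent is $\max\{3,2+\gamma\}$. Table 1 lists some cases.

**Table 1.** Samples needed for $\mathbb E\,\mathcal G\le\epsilon$ in unrestricted dimension. Our rows impose the assumptions on a neighborhood of $\mathcal K$.

| Ref. | score moment | Hessian moment | complexity |
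|---|---|---|---|
| [9], [17] | $q=4$ | $r=2$ | $O(\epsilon^{-3})$ |
| This paper | $q>8/3$ | $r=2$ | $\Theta(\epsilon^{-3})$ |
| This paper | $0<q<8/3$ | $r=2$ | $\Theta(\epsilon^{-2-8/(3q)})$ |
| This paper | $q=4$ | $r>4/3$ | $\Theta(\epsilon^{-3})$ |
| This paper | $q=4$ | $1<r<4/3$ | $\Theta(\epsilon^{-2-4/(3r)})$ |
| This paper | $q=2$ | $r>1$ | $\Theta(\epsilon^{-3-1/(2r-1)})$ |

The complexity is polynomial even for $q\le1$, where the norm of the stochastic gradient need not have any bounded moment above the first. The reason is that the two assumptions interact. Since $p$ integrates to one at every $x$, a moment of order $r$ for $H$ gives every *fixed direction* of the score a tail of order $2r$. The norm of the score can still be large, because it can be spread over many directions. The threshold $8/3$ comes from this difference.

Section 3 describes the algorithm. Section 4 states the upper bound and the non-oblivious lower bound. Section 5 shows that $\epsilon^{-3}$ samples are necessary on a fixed ball even for oblivious problems, which completes the characterization. All proofs are in the appendices.

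## 2 Related Work

The $O(\epsilon^{-3})$ rate for the Frank-Wolfe gap was obtained with mini-batches in [14, 15] for oblivious problems and in [9] for non-oblivious ones. The method of [17] removes the batches using the recursive momentum of [7].

Lower bounds for stationarity rest on the chain technique of Carmon et al. [5], which we also use. Arjevani et al. proved $\Omega(\epsilon^{-3})$ under mean-squared smoothness [1] and with stochastic Hessians [2]. Chen et al. [6] proved this bound up to a logarithmic factor for uniformly smooth samples, allowing sample reuse, with a chain of hidden sign vectors. These results are unconstrained, and do not directly give bounds for the Frank-Wolfe gap at fixed diameter. The zeroth-order lower bound of [16] charges a dimension factor at every link of a chain, as our Gaussian instance does. Its ball has radius of order $1/\epsilon$.

The closest work on moments concerns oblivious heavy-tailed noise [8, 13]. For gradient moments $q\in(1,2]$ and smoothness moments $r\in(1,2]$, Fradin et al. [8] obtain the exponent $2+q/(r(q-1))$, with a lower bound for zero-respecting algorithms. Our $2+\gamma$ has the same expression on the branch $q\ge2r$, and our instance there uses the same rare-event mechanism. The branch $q<2r$, which contains $8/3$ and $10/3$, comes from a different mechanism. For black-box policy optimization, Paczolay et al. [12] prove $\Omega(\epsilon^{-4})$ with one-policy feedback and $\Omega(\epsilon^{-3})$ with mean-square-smooth two-policy feedback.

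Our algorithm draws on several known devices. Sampling from a mixture of two distributions is defensive importance sampling [10], used for policy gradients in [12]. Gradient differences at dyadic lags appear in the tree estimators of [3, 6]. Lemma 1 is a pointwise relative of inequalities that bound moments of the score of a density by its second derivative [4, 11].

## 3 Multiscale One-Sample SFW Algorithm

Fix a nondecreasing $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=1-\theta$. The symbols $\mathbb E_x$ and $\mathbb P_x$ refer to $z\sim p(\cdot;x)$.

### 3.1 Stochastic gradient approximation

An unbiased estimator of $\nabla F(x)$ is $g(x;z)=\nabla\tilde F(x;z)+\tilde F(x;z)\,s$. (The update displayed in [17] shows only the first term. The second is needed when $p$ depends on $x$.) We suppress samples with a very large score by setting

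$$g^\tau=\chi(\|s\|/\tau)\,g,\qquad G(x)=\mathbb E_x[g^\tau(x;z)].$$

Let $G_i=G(x_i)$, with $x_i=x_1$ for $i\le0$. Telescoping the averages of the last $1,2,4,\dots,2^J$ terms gives

$$G_t=2^{-J}\sum_{t-2^J<i\le t}G_i+\sum_{j=0}^{J-1}2^{-j-1}\sum_{t-2^j<i\le t}\big(G_i-G_{i-2^j}\big).\tag{1}$$

Each iteration picks one scale $j$ at random and estimates the newest term at that scale. The estimate is kept for $2^j$ iterations.

### 3.2 Gradient variation estimation

Given $x$ and $y$, choose one of them by a fair coin and draw $z$ there. Then

$$\tilde\Delta(x,y;z)=\frac{2\big(p(z;x)\,g^\tau(x;z)-p(z;y)\,g^\tau(y;z)\big)}{p(z;x)+p(z;y)}$$

has mean $G(x)-G(y)$. It uses values and gradients of $\tilde F$, scores, and one likelihood ratio. No Hessian is evaluated.

### 3.3 Variable update

**Algorithm 1.** The inputs are $x_1\in\mathcal K$, a step size $\eta\in(0,1)$, a level $\tau$, a horizon $T$, and a distribution $\nu$ on $\{0,\dots,J\}$, where $J=\lceil\log_2(1/\eta)\rceil$. For $t=1,\dots,T$:

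1. Draw $j=j_t$ from $\nu$.
2. If $j<J$, draw $z_t$ as in Section 3.2 and set $Z_t=\tilde\Delta(x_t,x_{t-2^j};z_t)/(2^{j+1}\nu_j)$.
3. If $j=J$, draw $z_t\sim p(\cdot;x_t)$ and set $Z_t=g^\tau(x_t;z_t)/(2^J\nu_J)$.
4. Set $d_t=\sum_{i=1}^tZ_i\,\mathbf 1\{t-i<2^{j_i}\}$.
5. Choose $v_t\in\arg\min_{v\in\mathcal K}\langle d_t,v\rangle$ and set $x_{t+1}=x_t+\eta(v_t-x_t)$.

Output $x_o$, chosen uniformly from $x_1,\dots,x_T$.

Like 1-SFW, the method uses one sample and one linear minimization per iteration. Unlike 1-SFW, it stores $O(1/\eta)$ vectors.

## 4 Main Results

Fix real numbers $q>0$, $r>1$ and $M\ge1$. Let $\mathcal U=\{x:\operatorname{dist}(x,\mathcal K)<2\}$. For $x\in\mathcal U$, let $p(\cdot;x)$ be a positive probability density with respect to a fixed $\sigma$-finite measure $dz$. The functions $\tilde F$ and $\log p$ are jointly measurable and $C^2$ in $x\in\mathcal U$.

**Assumption 1.** The set $\mathcal K$ is compact and convex, with diameter at most $M$.

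**Assumption 2.** For all $x\in\mathcal U$ and all $z$, each of $|\tilde F|$, $\|\nabla\tilde F\|$ and $\|\nabla^2\tilde F\|$ is at most $M$.

**Assumption 3.** For all $x\in\mathcal U$, $\mathbb E_x\|s\|^q\le M^q$.

**Assumption 4.** For all $x\in\mathcal U$, $\mathbb E_x\|H\|^r\le M^r$.

For $(q,r)=(4,2)$ these are Assumptions 1–4 of [17], imposed on a neighborhood of $\mathcal K$. The neighborhood only strengthens the lower bounds, but our upper bound uses it. The letter $C$ denotes constants that depend only on $q,r,M$, and never on the dimension. Lemmas 1–3 are stated under Assumptions 1–4. Note that $\beta>2$.

**Lemma 1.** *Let $\operatorname{dist}(x,\mathcal K)<1$ and $\|u\|=1$. Then $\mathbb P_x(|\langle s,u\rangle|\ge\lambda)\le C\lambda^{-\beta}$ for all $\lambda>0$. Hence, for every event $E$ and every $\rho\in[1,2]$,*

$$\mathbb E_x\big[(1+|\langle s,u\rangle|)^\rho\,\mathbf 1_E\big]\le C\,\mathbb P_x(E)^{1-\rho/\beta}.\tag{2}$$

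*Moreover, on $\mathcal K$ we have $\nabla F(x)=\mathbb E_x[g]$, and $\nabla F$ is $C$-Lipschitz with norm at most $C$.*

Take $\tau=2^{\bar k}$ for an integer $\bar k\ge0$. From now on let $\rho=\min\{r,2\}>1$, and define

$$\pi_k=2^{-qk},\qquad \sigma_k=2^k\sqrt{\pi_k},\qquad \lambda_k=\pi_k^{1/\beta-1/r}\ge1,$$

$$U(\ell)=\sum_{k=0}^{\bar k}\sigma_k\min\{1,(\lambda_k\ell)^{\rho/2}\},\qquad \Lambda=\sum_{k=0}^{\bar k}\sigma_k\sqrt{\lambda_k}.$$

The next lemma says that samples with $\|s\|\approx2^k$ contribute noise of size $\sigma_k$, which varies over distances of order $1/\lambda_k$.

**Lemma 2.** *For $x,y\in\mathcal K$,*

$$\mathbb E\|\tilde\Delta(x,y;z)\|^2\le C\,U(\|x-y\|)^2,\qquad \mathbb E_x\|g^\tau\|^2\le C\,U(1)^2.$$

**Lemma 3.** *If $\nu_j$ is proportional to $2^{-j/2}U(2^j\eta)$, then Algorithm 1 satisfies*

$$\mathbb E\|d_t-\nabla F(x_t)\|\le C\Big(\Lambda\sqrt\eta+\pi_{\bar k}^{1-1/\beta}+\mathbf 1\{t<2/\eta\}\Big).$$

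### 4.1 Upper bound

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–4 hold, and let $0<\epsilon<1/2$. Let $\bar k$ be the least integer with $\pi_{\bar k}^{1-1/\beta}\le\epsilon$. Run Algorithm 1 with $\eta=\epsilon^2/\Lambda^2$, $T=\lceil1/(\epsilon\eta)\rceil$ and $\nu$ as in Lemma 3. Then $\mathbb E\,\mathcal G(x_o)\le C\epsilon$, and*

$$T\le C\cdot\begin{cases}\epsilon^{-3}&\text{if }\gamma<1,\\ \epsilon^{-3}\log^2(1/\epsilon)&\text{if }\gamma=1,\\ \epsilon^{-2-\gamma}&\text{if }\gamma>1.\end{cases}$$

The parameters depend on $q$, $r$ and $\epsilon$, but not on $M$.

### 4.2 Lower bound

An *$(N,Q)$-algorithm* is a randomized procedure that knows $\mathcal K$ and runs for $N$ rounds. In each round it names a point $x\in\mathcal U$ and receives $z\sim p(\cdot;x)$. It then adaptively names up to $Q$ points of $\mathcal U$. At each of them it receives the values and all existing derivatives of $\tilde F(\cdot;z)$ and $\log p(z;\cdot)$. After the last round it names an output $\hat x\in\mathcal K$.

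Projections and all other computations are free. Algorithm 1 has $Q=2$. The model also contains 1-SFW and the expectation-minimization methods of [9, 14, 15].

**Theorem 2 (Lower bound).** *For all $q>0$ and $r>1$ there are $M_0,c,\epsilon_0>0$ with the following property. For every $\epsilon<\epsilon_0$ there is a dimension $n$, polynomial in $1/\epsilon$, such that, with $\mathcal K$ the ball of radius $4$ in $\mathbb R^n$, every $(N,Q)$-algorithm with*

$$N\le c\,\epsilon^{-2-\gamma},\qquad Q\le\exp(\epsilon^{-c})$$

*has $\mathbb P(\mathcal G(\hat x)>\epsilon)\ge0.9$ on some instance satisfying Assumptions 1–4 with $M=M_0$.*

We explain the exponent for $r=2$ and $q<4$. With probability about $h^4$, the sample is a Gaussian perturbation of width $h$ of a $d$-dimensional block of $x$. Its loss reveals one bit about a hidden direction in that block. Such a sample has $\|H\|\approx h^{-2}$ and $\|s\|\approx\sqrt d/h$, so the assumptions allow $d\approx h^{2-8/q}$.

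These samples contribute a slope $h^3$ to $F$, so we take $h=\epsilon^{1/3}$. Finding the direction takes about $d/h^4$ samples. A chain of $1/(\epsilon h)$ blocks then costs $\epsilon^{-2-8/(3q)}$.

A standard chain of this length does not fit in a ball of fixed radius. We give later blocks larger quadratic rewards and add a quartic penalty, so that old blocks shrink as new ones grow. Lemma 4 in Appendix E shows that this creates no premature stationary point.

## 5 Oblivious Setting

The same chain settles the oblivious problem at fixed diameter.

**Theorem 3 (Oblivious).** *The conclusion of Theorem 2 holds for $N\le c\,\epsilon^{-3}$, with absolute constants $M_0,c,\epsilon_0$ and with oblivious instances.*

These instances have $s=0$ and $H=0$, so they satisfy Assumptions 3 and 4 for all $q$ and $r$. In particular, the $T^{-1/3}$ rates in Theorem 2 and Theorem 4(2) of [17] are optimal under the hypotheses of those theorems. Combining our three theorems and rescaling $\epsilon$ gives the characterization.

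**Corollary 1.** *Fix $q>0$, $r>1$ and a sufficiently large $M$. In the model of Section 4.2, with any fixed $Q\ge2$, the number of samples needed for $\mathbb E\,\mathcal G\le\epsilon$ under Assumptions 1–4, in the worst case over dimensions and sets $\mathcal K$, is $\Theta(\epsilon^{-\max\{3,2+\gamma\}})$ if $\gamma\ne1$. If $\gamma=1$, it is $\Omega(\epsilon^{-3})$ and $O(\epsilon^{-3}\log^2(1/\epsilon))$.*

For oblivious problems, second moments of $\nabla\tilde F$ and $\nabla^2\tilde F$ give bounded variance and mean-squared smoothness, and hence the rate $O(\epsilon^{-3})$ [15]. The same two conditions on $\log p$ give $\Theta(\epsilon^{-10/3})$. In this sense, dependence on $x$ costs strictly more in the distribution than in the loss.

## 6 Conclusion

The non-convex rate of 1-SFW is optimal under its own assumptions. When those assumptions hold on a neighborhood of the feasible set, the same rate is attainable with any score moment above $8/3$, or with any Hessian moment above $4/3$. Below either threshold no algorithm in our model keeps the rate, and a one-sample Frank-Wolfe method attains the optimal slower one.

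We have not closed the logarithmic gap at $\gamma=1$. We also leave open the complexity for $q<2r$ when the moment bounds hold only on $\mathcal K$.

## Appendix A. Proof of Lemma 1

If $\beta=q$, the tail bound is Markov's inequality. For $\beta=2r$, it suffices to prove

$$\mathbb P_x(\langle s,u\rangle\ge\lambda)\le e^{-\lambda/2}+(4rM/\lambda^2)^r\tag{3}$$

and apply it to $\pm u$.

For fixed $z$, let $\ell(y)=\log p(z;x+yu)$ for $y\in[0,1]$. Split the event $\{\ell'(0)\ge\lambda\}$ into the part $E_1$ where $\ell'>\lambda/2$ throughout $[0,1]$ and the remainder $E_2$. On $E_1$ we have $p(z;x)\le e^{-\lambda/2}p(z;x+u)$. Integrating gives $\mathbb P_x(E_1)\le e^{-\lambda/2}$.

On $E_2$, let $y_0$ be the first point where $\ell'=\lambda/2$, and put $\delta=\lambda/(2r)$. By Hölder's inequality,

$$(\lambda/2)^r\le\Big(\int_0^{y_0}|\ell''|\,dy\Big)^r\le\delta^{1-r}\int_0^{y_0}|\ell''(y)|^re^{(r-1)\delta y}\,dy.$$

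For $y\le y_0$ we have $p(z;x)\le e^{-r\delta y}p(z;x+yu)$. Therefore

$$(\lambda/2)^rp(z;x)\le\delta^{1-r}\int_0^1|\ell''(y)|^r\,p(z;x+yu)\,e^{-\delta y}\,dy.$$

Integrate over $z\in E_2$ and apply Assumption 4 at $x+yu\in\mathcal U$. This gives $(\lambda/2)^r\,\mathbb P_x(E_2)\le(M/\delta)^r$, which proves (3).

The left side of (2) is at most $\int_0^\infty\rho\lambda^{\rho-1}\min\{\mathbb P_x(E),C\lambda^{-\beta}\}\,d\lambda$. Since $\beta>2\ge\rho$, this gives (2).

Finally, $\nabla(\tilde Fp)=pg$ and

$$\nabla^2(\tilde Fp)=p\big[\nabla^2\tilde F+\nabla\tilde F\,s^\top+s\,\nabla\tilde F^\top+\tilde F(ss^\top+H)\big].$$

For unit vectors $u,v$, inequality (2) and Assumption 4 bound both $\int|\langle pg,u\rangle|\,dz$ and $\int|u^\top\nabla^2(\tilde Fp)v|\,dz$ by $C$. These bounds hold on the open convex set $\{\operatorname{dist}(\cdot,\mathcal K)<1\}$. By Fubini's theorem along segments, $x\mapsto\mathbb E_x[g]$ is $C$-Lipschitz there, and its line integrals are the increments of $F$. Hence it equals $\nabla F$. ∎

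## Appendix B. Proof of Lemma 2

**Decomposition.** Let $\chi_0(s)=\chi(\|s\|)$ and $\chi_k(s)=\chi(2^{-k}\|s\|)-\chi(2^{1-k}\|s\|)$ for $k\ge1$. Put $g_k=\chi_k(s)g$, so that $g^\tau=\sum_{k\le\bar k}g_k$. Decompose $\tilde\Delta=\sum_k\tilde\Delta_k$ accordingly.

We have $0\le\chi_k\le1$ and $\|\nabla\chi_k\|\le C2^{-k}$. Both vanish outside $E_k=\{2^{k-1}\le\|s\|\le2^{k+1}\}$, where $E_0=\{\|s\|\le2\}$. Markov's inequality gives $\mathbb P_x(E_k)\le C\pi_k$. For a unit vector $u$, write $s_u=\langle s,u\rangle$. Then

$$\partial_ug_k=\langle\nabla\chi_k(s),Hu\rangle\,g+\chi_k(s)\big(\nabla^2\tilde F\,u+\langle\nabla\tilde F,u\rangle s+\tilde FHu\big).$$

Consequently

$$\|g_k\|\le C2^k\mathbf 1_{E_k},\qquad \|\partial_ug_k\|+|s_u|\,\|g_k\|\le C\big(\|H\|+2^k(1+|s_u|)\big)\mathbf 1_{E_k}.\tag{4}$$

Thus $\mathbb E_x\|g_k\|^2\le C\sigma_k^2$. Minkowski's inequality gives the second claim of the lemma.

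**An inequality for curves.** Let $Y:[0,\ell]\to\mathbb R^n$ be Lipschitz, and put $\delta=\|Y(\ell)-Y(0)\|$. One endpoint has norm at least $\delta/2$. At arclength $\xi\le\delta/2$ from it, the norm is at least $\delta/2-\xi$. Hence $\int_0^\ell\|Y\|^{2/\rho-1}\|Y'\|\ge\frac\rho2(\delta/2)^{2/\rho}$. Raising this to the power $\rho$ and using Hölder's inequality gives

$$\|Y(\ell)-Y(0)\|^2\le8\,\ell^{\rho-1}\int_0^\ell\|Y\|^{2-\rho}\|Y'\|^\rho.\tag{5}$$

**The difference estimator.** Write $y=x+\ell u$ with $\|u\|=1$. For fixed $z$, set $P=p(z;x)+p(z;y)$ and

$$Y(\zeta)=P^{-1/2}\min\{p(z;x+\zeta u),P\}\;g_k(x+\zeta u;z).$$

Then $\mathbb E\|\tilde\Delta_k\|^2=2\int\|Y(\ell)-Y(0)\|^2dz$. Since $\min\{p,P\}\le\sqrt{pP}$,

$$\|Y\|\le\sqrt p\,\|g_k\|,\qquad \|Y'\|\le\sqrt p\,\big(\|\partial_ug_k\|+|s_u|\,\|g_k\|\big)\quad\text{a.e.},$$

where the right sides are evaluated at $x+\zeta u$. The first bound gives $\mathbb E\|\tilde\Delta_k\|^2\le C\sigma_k^2$.

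For a second estimate, integrate (5) over $z$ and use (4). Apply Hölder's inequality to the term with $H$, which is possible because $\rho\le r$. Apply (2) to the term with $s_u$. The result is

$$\mathbb E\|\tilde\Delta_k\|^2\le C\ell^\rho\Big(2^{k(2-\rho)}\pi_k^{1-\rho/r}+4^k\pi_k^{1-\rho/\beta}\Big)=C\ell^\rho\sigma_k^2\Big(\pi_k^{\rho(1/q-1/r)}+\pi_k^{-\rho/\beta}\Big).$$

Both terms in the last bracket are at most $\lambda_k^\rho$, because $\beta\ge q$ and $\beta\ge2r$. Take the smaller of the two estimates and sum over $k$ by Minkowski's inequality. ∎

## Appendix C. Proof of Lemma 3

For $x\in\mathcal K$ and a unit vector $u$, inequality (2) gives

$$|\langle G(x)-\nabla F(x),u\rangle|\le M\,\mathbb E_x\big[(1+|s_u|)\mathbf 1\{\|s\|>\tau\}\big]\le C\pi_{\bar k}^{1-1/\beta}.\tag{6}$$

In particular $\|G\|\le C$ on $\mathcal K$.

Fix $t$ and let $W_i=Z_i\mathbf 1\{t-i<2^{j_i}\}$. Let $\mathcal F_{i-1}$ be the history before iteration $i$, which determines $x_i$. Then $\mathbb E[W_i\mid\mathcal F_{i-1}]$ is the sum of the terms with index $i$ in (1). The differences with $i\le0$ vanish, so

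$$\sum_{i=1}^t\mathbb E[W_i\mid\mathcal F_{i-1}]=G_t-(1-t2^{-J})_+\,G_1.\tag{7}$$

The last term has norm at most $C\,\mathbf 1\{t<2/\eta\}$.

The difference between $d_t$ and (7) is a sum of martingale differences. We have $\|x_i-x_{i-2^j}\|\le M2^j\eta$. The function $U$ is nondecreasing, with $U(M\ell)\le MU(\ell)$ and $U(2^J\eta)=U(1)$. By Lemma 2, the second moment of the martingale sum is at most

$$\sum_{i=1}^t\mathbb E\|W_i\|^2\le C\sum_{j=0}^J\frac{U(2^j\eta)^2}{2^j\nu_j}=C\Big(\sum_{j=0}^J2^{-j/2}U(2^j\eta)\Big)^2.$$

With $y_{jk}=2^j\eta\lambda_k$, the inner sum equals

$$\sqrt\eta\sum_k\sigma_k\sqrt{\lambda_k}\sum_j\min\big\{y_{jk}^{-1/2},\,y_{jk}^{(\rho-1)/2}\big\}\le C\Lambda\sqrt\eta.$$

Here the sum over $j$ is bounded by two geometric series, since $\rho>1$. Combining this with (6) and (7) proves the lemma. ∎

## Appendix D. Proof of Theorem 1

Let $v_t'$ attain $\mathcal G(x_t)$. Since $\langle d_t,v_t-v_t'\rangle\le0$,

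$$\langle\nabla F(x_t),v_t-x_t\rangle\le-\mathcal G(x_t)+M\|d_t-\nabla F(x_t)\|.$$

Smoothness of $F$ then gives

$$F(x_{t+1})\le F(x_t)-\eta\,\mathcal G(x_t)+\eta M\|d_t-\nabla F(x_t)\|+C\eta^2.$$

Sum over $t$, and use $|F|\le M$, $\Lambda\ge1$ and Lemma 3:

$$\mathbb E\,\mathcal G(x_o)\le C\Big(\frac1{\eta T}+\Lambda\sqrt\eta+\pi_{\bar k}^{1-1/\beta}+\eta\Big)\le C\epsilon.$$

It remains to bound $T=\lceil\Lambda^2\epsilon^{-3}\rceil$. Since $2/q+1/r=2/\alpha+2/\beta$,

$$\sigma_k^2\lambda_k=\pi_k^{1-1/\beta-2/\alpha}=\big(\pi_k^{1-1/\beta}\big)^{1-\gamma}.$$

So $\Lambda$ is a geometric sum. It is bounded if $\gamma<1$, and it equals $\bar k+1\le C\log(1/\epsilon)$ if $\gamma=1$. If $\gamma>1$, then $\Lambda^2\le C\epsilon^{1-\gamma}$, because minimality of $\bar k$ gives $\pi_{\bar k}^{1-1/\beta}\ge2^{-q}\epsilon$. ∎

## Appendix E. Proof of Theorems 2 and 3

In this appendix constants depend only on $q$ and $r$, and $\epsilon$ is sufficiently small. For Theorem 3, take $(q,r)=(4,2)$. Put $B=200$ and $\kappa=\lceil2r\rceil$. A constant $A\ge52$ is chosen in the proof of Lemma 4.

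### E.1 A long chain inside a fixed ball

Let $A\epsilon\le h\le1/10$ and $m=\lfloor1/(400A\epsilon h)\rfloor$. In this appendix subscripts denote blocks: $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$. Let $\mathcal K=\{\|x\|\le4\}$. Given hidden unit vectors $u_i\in\{\pm d^{-1/2}\}^d$, define

$$n_i=\|x_i\|,\qquad b_i=\langle u_i,x_i\rangle,\qquad a_i=2b_i-n_i\le n_i,\qquad \omega_i=2+i/m,$$

$$\Phi(x)=\tfrac12\|x\|^2+\tfrac14\|x\|^4-\sum_{i=1}^m\int_0^{a_i}\theta(y/\epsilon)\,(\omega_iy+A\epsilon)\,dy.$$

For $x_i\ne0$ we have $\|\nabla a_i\|\le3$ and $\|\nabla^2a_i\|\le1/n_i$. The $i$-th integral vanishes unless $n_i\ge a_i>\epsilon$. In that range its first two derivatives in $a_i$ are at most $(3+A)n_i$ and $C$. So $\Phi$ is smooth, and the Hessian of the sum is block diagonal with bounded blocks. Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, the function $\Phi$ and its first two derivatives are bounded by $C$ on $\mathcal U$.

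For $t=1,\dots,m$ define the gate

$$\Gamma_t=\theta\Big(\frac{a_{t-1}}{2h}\Big)\,\chi(2S_t),\qquad S_t=\sum_{i\ge t}\theta(a_i/h),$$

where the first factor is $1$ for $t=1$. The gates are smooth, take values in $[0,1]$, and have three properties.

**(G1)** *At each point at most one gate is nonzero, and the other gates have zero first and second derivatives.* If $\Gamma_t>0$, then $S_t<1$. So $a_i<2h$ for all $i\ge t$, and all later gates vanish. The statement on derivatives holds because $\theta$ is flat wherever it equals $0$ or $1$.

**(G2)** *If $a_i\le h$ for all $i\ge t$, and either $t=1$ or $a_{t-1}\ge4h$, then $\Gamma_t=1$.* This follows from the definition.

**(G3)** *We have $\|\nabla\Gamma_t\|\le C/h$ and $\|\nabla^2\Gamma_t\|\le C/h^2$. Also $|\partial\Gamma_t/\partial a_i|\le C/h$, and this derivative vanishes if $a_i\le h$. These constants are absolute.* A nonnegative function with bounded second derivative satisfies $\theta'^2\le C\theta$. Hence $\|\nabla S_t\|^2\le CS_t/h^2$, and only the region $S_t\le1$ matters. The Hessian of $S_t$ is block diagonal, with blocks of norm at most $C/h^2$. The chain rule gives the claims.

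For a number $\varsigma\in[0,1/m]$, put $w_t=(\Gamma_t+\varsigma)^\kappa$. By (G1), $\sum_tw_t\le W:=2^\kappa+1$. All our instances have the objective

$$F(x)=\Phi(x)-B\epsilon h\sum_{t=1}^mw_t(x)\,\psi(b_t/h).\tag{8}$$

Here either $\psi(y)=\psi_0(y):=\mathbb E\operatorname{sign}(y+\xi)$ with $\xi\sim N(0,1)$, or $h=1/10$ and $\psi(y)=y$. In both cases $0\le\psi'\le1$, $\psi'\ge1/3$ on $[-1,1]$, and $|\psi(b_t/h)|\le40$ on $\mathcal K$.

**Lemma 4.** *If $x\in\mathcal K$ and $a_m(x)\le0$, then $\mathcal G(x)>\epsilon$.*

*Proof.* Let $\mu=1+\|x\|^2$ and $e_i=x_i/n_i$, with $e_i=u_i$ if $x_i=0$. The gradient in block $i$ is

$$\nabla_iF=\mu x_i-f_i(2u_i-e_i)-c_iu_i=(\mu n_i+f_i)\,e_i-(2f_i+c_i)\,u_i,\tag{9}$$

where

$$f_i=\theta(a_i/\epsilon)(\omega_ia_i+A\epsilon)+B\epsilon h\sum_t\frac{\partial w_t}{\partial a_i}\psi(b_t/h),\qquad c_i=B\epsilon\,w_i\,\psi'(b_i/h).$$

By (G1) and (G3), we can choose $A$ so that $c_i$ and the second term of $f_i$ have absolute value at most $A\epsilon/2$. That term vanishes unless $a_i>h\ge2\epsilon$. Therefore

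$$0\le c_i\le\tfrac12A\epsilon,\qquad 0\le f_i\le\omega_in_i+\tfrac32A\epsilon,\qquad f_i\ge\omega_ia_i+\tfrac12A\epsilon\ \text{ if }a_i\ge2\epsilon.\tag{10}$$

First suppose $\|x\|>3$. We have $\sum_in_i\le4\sqrt m$ and $A\epsilon\sqrt m\le1/20$. Taking $v=0$ in the gap gives

$$\mathcal G(x)\ge\mu\|x\|^2-\sum_i(f_ia_i+c_ib_i)\ge(\mu-3)\|x\|^2-2A\epsilon\sum_in_i>62.$$

Now suppose $\|x\|\le3$. Then $\mu\le10$ and $\mathcal G(x)\ge\|\nabla F(x)\|$. Assume for a contradiction that $\|\nabla F(x)\|\le\epsilon$. Comparing the norms of the two vectors on the right of (9) gives

$$|\mu n_i-f_i-c_i|\le\epsilon.\tag{11}$$

Substituting back in (9) gives $(\mu n_i+f_i)\|e_i-u_i\|\le2\epsilon$, and so $b_i\ge n_i-2\epsilon$. With (10) and (11), this yields

$$a_i\ge n_i-4\epsilon,\qquad(\mu-\omega_i)\,n_i\le3A\epsilon.\tag{12}$$

Let $I$ be the last index with $a_I\ge2\epsilon$, or $0$ if there is none. Then $I<m$, and $n_i\le6\epsilon\le h$ for all $i>I$.

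If $I=0$ or $a_I\ge4h$, then (G2) gives $w_{I+1}\ge1$, so $c_{I+1}\ge200\epsilon/3$. But (11) gives $c_{I+1}\le61\epsilon$. Hence $I\ge1$ and $a_I<4h$, so that $n_I\le5h$.

By (10), (11) and (12), $(\mu-\omega_I)n_I\ge A\epsilon/2-13\epsilon\ge A\epsilon/4$. Thus

$$\delta:=\mu-\omega_I\ge\frac{A\epsilon}{20h}>0.$$

In particular $\|x\|^2=\mu-1>1$. On the other hand, (12) gives

$$\sum_{i<I}n_i^2\le\sum_{j\ge1}\frac{9A^2\epsilon^2}{(\delta+j/m)^2}\le\frac{9A^2\epsilon^2m}{\delta}\le180A\epsilon hm\le0.45.$$

Also $n_I^2\le25h^2\le0.25$ and $\sum_{i>I}n_i^2\le36\epsilon^2m\le0.01$. So $\|x\|^2<1$, a contradiction. ∎

### E.2 Three ways of sampling the chain

For each instance we say which outcomes are *informative* about a block. We also specify an integer $L$ and a number $\bar\pi$. At every sampling point, the probability of being informative about any given block is at most $\bar\pi$. No outcome is informative about two consecutive blocks. The number of rounds ruled out will be

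$$N=\lfloor mL/(20\bar\pi)\rfloor.$$

**Instance I (Theorem 2, $q<2r$).** Take

$$h=\epsilon^{1/(2r-1)},\qquad d=\lfloor h^{2-4r/q}\rfloor,\qquad L=\lceil d/16\rceil,\qquad \bar\pi=WB\epsilon h,\qquad \varsigma=\frac{\epsilon}{mN}.$$

Note that $\epsilon h=h^{2r}$. For each $t$, with probability $B\epsilon h\,w_t(x)$, the outcome is $(t,\zeta)$, where $\zeta=x_t/h+\xi$ and $\xi\sim N(0,I_d)$. This outcome is informative about block $t$. With the remaining probability, which is at least $1/2$, the outcome is a symbol $\bot$. Set

$$\tilde F(x;\bot)=\Phi(x),\qquad \tilde F(x;(t,\zeta))=\Phi(x)-\operatorname{sign}\langle u_t,\zeta\rangle,$$

with $\operatorname{sign}0=1$. The density is positive, Assumption 2 holds, and the objective is (8) with $\psi=\psi_0$.

By (G1) and (G3), at $\bot$ we have $\|s\|\le Ch^{2r-1}\le C$ and $\|H\|\le Ch^{2r-2}\le C$. At $(t,\zeta)$,

$$\|s\|\le\frac Ch\Big(\|\xi\|+\frac{\mathbf 1\{\Gamma_t>0\}}{\Gamma_t+\varsigma}\Big),\qquad \|H\|\le\frac C{h^2}\Big(1+\frac{\mathbf 1\{\Gamma_t>0\}}{(\Gamma_t+\varsigma)^2}\Big).$$

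Since $\kappa\ge2r>q$, the weight $w_t$ cancels the denominators in the moments. Hence

$$\mathbb E_x\|s\|^q\le C+Ch^{2r}(\sqrt d/h)^q\le C,\qquad \mathbb E_x\|H\|^r\le C+Ch^{2r}h^{-2r}\le C.$$

Finally, $N\asymp d/(\epsilon h)^2\asymp\epsilon^{-2}h^{-4r/q}=\epsilon^{-2-\gamma}$.

**Instance II (Theorem 2, $q\ge2r$).** Take

$$P=\lceil\epsilon^{-q/(q-1)}\rceil,\qquad h=P^{1/q-1/r},\qquad d=\lfloor\epsilon^{-2}\rfloor,\qquad L=1,\qquad \bar\pi=1/P,\qquad \varsigma=0.$$

Here $h\asymp\epsilon^{(q/r-1)/(q-1)}$. The exponent lies in $(0,1)$, so $A\epsilon\le h\le1/10$. The outcomes are pairs $(l,y)\in\mathbb Z_P\times\{\pm1\}$, and $(l,y)$ is informative about the blocks $t\equiv l\pmod P$. Put $R_l=\sum_{t\equiv l}w_t\,\psi_0(b_t/h)$ and

$$p((l,y);x)=\frac1{2P}\Big(1+\tfrac14y\,\epsilon hP\,R_l(x)\Big),\qquad \tilde F(x;(l,y))=\Phi(x)-4By.$$

We have $\epsilon P\le2P^{1/q}$, so $\epsilon hP\le2P^{2/q-1/r}\le2$. Since $|R_l|\le1$, the bracket lies in $[1/2,3/2]$. Assumption 2 holds, and the objective is (8) with $\psi=\psi_0$.

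By (G1), $s$ and $H$ vanish for all but at most one residue $l$, which has probability $1/P$. For that residue, (G3) gives

$$\|s\|\le C\epsilon P\le CP^{1/q},\qquad \|H\|\le C\epsilon P/h+\|s\|^2\le CP^{1/r}.$$

So Assumptions 3 and 4 hold. Finally, $N\asymp P/(\epsilon h)\asymp\epsilon^{-2}P^{1/r}\asymp\epsilon^{-2-\gamma}$.

**Instance III (Theorem 3).** Take $h=1/10$, $d=\lfloor\epsilon^{-2}\rfloor$, $L=\lceil d/16\rceil$, $\bar\pi=1/2$ and $\varsigma=0$. The outcome $(l,j)$ is uniform on $\mathbb Z_2\times\{1,\dots,d\}$. It is informative about the blocks $t\equiv l\pmod2$. Set

$$\tilde F(x;(l,j))=\Phi(x)-2B\epsilon d\sum_{t\equiv l}w_t(x)\,u_{t,j}\,x_{t,j}.$$

The objective is (8) with $\psi(y)=y$. Since $\epsilon d|u_{t,j}|\le1$, Assumption 2 follows from (G1) and (G3). Finally, $N\asymp md\asymp\epsilon^{-3}$.

### E.3 No algorithm reaches the last block

Fix one of the three instances and an $(N,Q)$-algorithm. Algorithms with fewer rounds can be padded. At most $N'=N(Q+1)+1$ points are named, including the output.

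Draw $u_1,\dots,u_m$ independently and uniformly. Generate all other randomness from an independent seed. The seed contains the algorithm's coins and the uniform and Gaussian variables used to produce outcomes. In Instance II, $l$ is generated before $y$.

We maintain a *front* $\phi$, initially $1$. While $\phi\le m$, an outcome is *counted* if it is informative about block $\phi$. As soon as $L$ outcomes have been counted at the current front, $\phi$ increases by one. This happens before the last of those outcomes is evaluated.

There are two kinds of exceptional event:

- A *jump* is a named point with $a_i>0$ for some $i\ge\phi$.
- A *leak* is an outcome $(t,\zeta)$ of Instance I with $t>\phi$.

Consider a named point that is not a jump. Near it, $\Phi$ and all gates are unchanged if $a_\phi,\dots,a_m$ are replaced by $0$, and $\Gamma_t=0$ for all $t>\phi$.

It follows that, before the first exceptional event, every outcome and reply can be computed from the seed, the vectors $u_i$ with $i<\phi$, and one bit for each outcome counted at the current front. We check this for each instance.

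- In Instance I, an outcome depends on the hidden vectors only through the gates. A reply involves $u_\phi$ only through the bit $\operatorname{sign}\langle u_\phi,\zeta\rangle$ of a counted outcome.
- In Instance II, the front advances as soon as $l\equiv\phi$ is drawn. So $l\not\equiv\phi$ when $y$ is drawn and replies are given, and near the named points $R_l$ involves only the vectors $u_i$ with $i<\phi$.
- In Instance III, a reply involves $u_\phi$ only when $l\equiv\phi$, and then only through the sign of $u_{\phi,j}$. Such an outcome was counted at the current front, because the outcome that moved the front there has the other parity.

Fix $i_0\le m$, the seed, and $u_1,\dots,u_{i_0-1}$. Simulate the run by these rules until the front passes $i_0$, once for each of the $2^{L-1}$ possible strings of bits at that front. This produces a list of at most $2^{L-1}N'$ points that does not depend on $u_{i_0},\dots,u_m$. If the first exceptional event of the true run is a jump at front $i_0$, then that point is on the list.

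For a fixed point $x$, Hoeffding's inequality gives

$$\mathbb P(a_i(x)>0)=\mathbb P\big(\langle u_i,x_i\rangle>\|x_i\|/2\big)\le e^{-d/8}.$$

We have $L-1\le d/16$. By a union bound over $i_0$, over $i\ge i_0$ and over the list, the first exceptional event is a jump with probability at most $m^2N'e^{-d/16}$. It is a leak with probability at most $Nm\varsigma\le\epsilon$, since at a sampling point that is not a jump, $w_t=\varsigma^\kappa$ for all $t>\phi$.

In all three instances, $d$ grows as a positive power of $1/\epsilon$, while $m$ and $N$ are polynomial in $1/\epsilon$. So for small enough $c$ and $Q\le\exp(\epsilon^{-c})$, an exceptional event occurs with probability at most $1/20$.

Each round produces a counted outcome with conditional probability at most $\bar\pi$. The front passes $m$ only after $mL$ counted outcomes. By Markov's inequality, this has probability at most $\bar\pi N/(mL)\le1/20$.

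With probability at least $0.9$, therefore, the final front is at most $m$ and the output is not a jump. Then $a_m(\hat x)\le0$, and Lemma 4 gives $\mathcal G(\hat x)>\epsilon$. By averaging, some fixed choice of $u_1,\dots,u_m$ has the same failure probability or more. ∎
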